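# The best possible anti-disturbance capability of second-order consensus under sensor noise and link latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou, Zhang, Liu and Zheng showed that the choice between the two classical second-order consensus protocols depends on whether the algebraic connectivity $\lambda_2$ exceeds one. This paper asks what the best protocol of each kind can achieve. We consider double integrators on a known connected undirected graph, with noisy sensors and with links that have latency but unlimited bandwidth. Control effort is not penalized. For arbitrary linear position and velocity sensors, we determine within absolute constant factors the smallest $\mathcal L_2$ gain from disturbance and noise to consensus error. The minimum is over all strictly causal protocols, including nonlinear, time-varying and heterogeneous ones, and an explicit linear protocol attains its order. For relative position sensors combined with absolute or relative velocity sensors, with one noise level per family, this order depends on the network only through a version of $\lambda_2$ restricted to a time horizon. Without latency and with equal velocity noise, the threshold $\lambda_2=1$ is exact for optimal protocols. With latency it can fail. On ring lattices with unit noise and latency, absolute velocity information is better by a factor of the order of the reciprocal network density, even when $\lambda_2\to\infty$.

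**Keywords:** Multi-agent systems; Second-order consensus; Fundamental limits; Communication latency; Protocol selection

## 1. Introduction

Consensus is a basic coordination task for multi-agent systems (MASs) [1]. For agents with inertia, two designs are classical. Both feed back relative positions. One damps the motion with each agent's own velocity [2], and the other with velocity differences between neighbors [3].

Wang et al. [4] computed the $\mathcal L_2$ gains of both protocols on connected undirected graphs. With equal tunable gains, the absolute velocity protocol is preferable if $\lambda_2<1$ and the relative one if $\lambda_2>1$. They also asked how the choice is related to network density. Their rule compares two fixed feedback laws, and in their model both $\mathcal L_2$ gains tend to zero as the tunable gains grow. In practice noise and latency prevent this. A designer who must choose sensors therefore needs to know how well any protocol could do with them.

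Several limits on relative feedback are known. On lattices, $\mathcal H_2$ scaling laws were found for static feedback [5] and for PI and PD control [6]. Jensen and Bamieh [7] ask whether controllers of higher order can overcome such limits. For vehicle chains, impossibility results were given in [8] and, for homogeneous nonlinear controllers with finite communication speed, by Farnam and Sarlette [9]. In a separate line of work, linear control under network delays was shown to be a convex problem [10]. Lamperski and Doyle [11] solved its $\mathcal H_2$ version, and Matni [12] reduced its discrete-time $\mathcal H_\infty$ version to a matrix inequality. These synthesis methods do not describe how the optimum depends on the graph and the sensors. To our knowledge, the order of the optimal $\mathcal L_2$ gain has not been determined on general graphs with both noise and latency.

This paper determines it, for a known network with unlimited bandwidth and without a penalty on control effort. The contributions are as follows.

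1. For arbitrary linear sensors, with positive noise on the velocity sensors, we reduce the optimal gain to static matrix problems indexed by a time horizon (Theorem 1). Only an absolute constant is lost. The lower bound holds for every strictly causal protocol, and a linear protocol matches it.
2. For the sensors considered in [4], with one noise level per family, we obtain an explicit formula on every graph (Theorem 2). The network enters only through a monotone function $\mu(H)\le\lambda_2$.
3. We derive graph conditions for protocol selection at equal velocity noise (Theorem 3). They are exact without latency and hold up to absolute constants in general. Section 4 evaluates the optimum for standard graphs and clarifies the role of density.

Several tools come from earlier work. Linear decisions are optimal in static Gaussian teams by Radner [13] and in minimax teams by Gattami [14]. Removing known inputs from nested observations goes back to Ho and Chu [15]. Our filter bank is a one-sided Littlewood–Paley decomposition, similar to that of Rychkov [16]. The definition of $\mu$ is related to the fastest averaging problem of Xiao and Boyd [17].

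Section 2 gives preliminaries and states the problem. Section 3 proves the main results, Section 4 presents examples, and Section 5 concludes.

**Notations.** The Euclidean, spectral and $\mathcal L_2[0,\infty)$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. For a set, $|\cdot|$ is its size. The imaginary unit is $\mathbf j$, and $\Phi=I-\mathbf 1\mathbf 1^\top/n$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices and edge weights $a_{ij}>0$. Its incidence matrix $B$ has one row $\sqrt{a_{ij}}(\mathbf e_i-\mathbf e_j)^\top$ per edge. The Laplacian $L=B^\top B$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_2$.

Each edge has a finite nonnegative latency. Let $d_{ij}$ be the least total latency of a path between $i$ and $j$, and let $D=\max d_{ij}$. The latency is *uniform* if it equals the same $\tau>0$ on every edge.

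The first lemma combines ideas from [13, 14]. We include a proof because $\Phi$ is singular.

**Lemma 1.** Let $Y\in\mathbb R^{n\times N}$, $O\in\mathbb R^{m\times N}$ and $J_1,\dots,J_n\subseteq\{1,\dots,m\}$. Let $e$ be the minimum of $\|\Phi(Y-KO)\|$ over matrices with $K_{ik}=0$ for $k\notin J_i$. Then there is a centered Gaussian vector $f$ with $\mathbb E|f|^2=1$ such that
$$\mathbb E|\Phi(Yf-g)|^2\ge e^2$$
whenever each $g_i$ is a Borel function of the variables $(Of)_k$, $k\in J_i$.

**Proof.** By the minimax theorem,
$$e^2=\max_X\min_K\operatorname{tr}\big[\Phi(Y-KO)X(Y-KO)^\top\Phi\big],$$
where $X$ ranges over the positive semidefinite matrices of trace one. Let $f$ be centered Gaussian with a maximizing $X$ as its covariance. Let $K$ be a minimizer for this $X$, and put $\chi=\Phi(Y-KO)f$. Then $\mathbb E|\chi|^2=e^2$.

Stationarity in $K_{ik}$ gives $\mathbb E[\chi_i(Of)_k]=0$ for $k\in J_i$. By joint Gaussianity, $\chi_i$ is independent of these variables. For bounded $g$ it follows that $\mathbb E[\chi^\top(KOf-g)]=0$, and hence
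$$\mathbb E|\Phi(Yf-g)|^2=e^2+\mathbb E|\Phi(KOf-g)|^2\ge e^2 .$$

For general $g$ we may assume $\mathbb E|\Phi g|^2<\infty$. Clipping all $g_i$ to $[-l,l]$ does not increase $|\Phi g|^2=\frac1{2n}\sum_{i,j}(g_i-g_j)^2$. Dominated convergence as $l\to\infty$ finishes the proof. $\square$

The next lemma is the standard Chebyshev polynomial bound.

**Lemma 2.** If $0<a\le b$, there is a polynomial $Q$ of degree at most $\lceil\sqrt{b/a}\,\rceil$ with $Q(0)=1$ and $|Q|\le\frac12$ on $[a,b]$.

**Lemma 3** ([18]; see also [19, Theorem 1.3]). Suppose that in an $n$-vertex graph every set $S$ with $|S|\le n/2$ has at least $|S|/2$ neighbors outside $S$. Then there is a symmetric stochastic matrix $W$, supported on the edges and the diagonal, such that the eigenvalues of $I-W$ on $\mathbf 1^\perp$ are $\gtrsim1/\log n$.

### 2.2. Problem statement

As in [4], the agents and their consensus error are
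$$\dot x=v,\qquad \dot v=u+\omega,\qquad y=(\Phi x,\Phi v). \tag{1}$$
The sensors provide the readings
$$z_p=C_px+\Sigma_p\eta_p,\qquad z_v=C_vv+\Sigma_v\eta_v. \tag{2}$$
Here $C_p$ and $C_v$ are arbitrary matrices without zero rows, and $C$ denotes $C_p$ stacked on $C_v$. The matrices $\Sigma_p\ge0$ and $\Sigma_v>0$ are diagonal. The total disturbance is $w=(\omega,\eta_p,\eta_v)$.

Sensor $k$ *involves* agent $j$ if $C_{kj}\ne0$. Its reading reaches agent $i$ with the delay
$$\delta_{ik}=\max\{d_{ij}:C_{kj}\ne0\}.$$

**Definition 1.** A *protocol* is a feedback law with the following property for some reaction time $h>0$. For all $i$ and $t$, the restriction of $u_i$ to $[0,t]$ is an $\mathcal L_2$-valued Borel function of the restrictions of the readings $z_k$ to $[0,t-\delta_{ik}-h]$.

Its *gain* is the least $\gamma\in[0,\infty]$ such that $\|y\|_2\le\gamma\|w\|_2$ for all $w\in\mathcal L_2$, from zero initial state. The *optimal gain* $\gamma^*$ is the infimum of the gains of all protocols.

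The reaction time may be arbitrarily small. The definition allows unlimited memory, arbitrary messages, and a different nonlinear law at each agent.

A matrix $K$, with rows indexed by agents and columns by sensors, is *$H$-local* if $K_{ik}=0$ whenever $\delta_{ik}>H$. For $K=[K_p\ \ K_v]$ define
$$M(H,K)=\Phi\big[\,H^2(I-KC)\quad K_p\Sigma_p\quad HK_v\Sigma_v\,\big],$$
$$e(H)=\min_{K\ H\text{-local}}\|M(H,K)\|,\qquad \Gamma=\sup_{H>0}\Big(1+\frac1H\Big)e(H). \tag{3}$$
Each $e(H)$ is the value of a semidefinite program. It measures how well the agents can estimate a displacement that builds up over time $H$, using readings that arrive within that time.

## 3. Main results

We begin by removing the effect of the inputs from the readings. Let $\ddot p=u$ with $p(0)=\dot p(0)=0$, and put $\xi=x-p$. Then $\ddot\xi=\omega$, and the signals
$$m_p=z_p-C_pp=C_p\xi+\Sigma_p\eta_p,\qquad m_v=z_v-C_v\dot p=C_v\dot\xi+\Sigma_v\eta_v$$
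do not depend on the protocol.

**Lemma 4.** Replacing $z$ by $m$ in Definition 1 gives the same closed loops.

**Proof.** Call $(k,t')$ *visible* from $(i,t)$ if $t'\le t-\delta_{ik}-h$. For such a pair, $z_k-m_k$ on $[0,t']$ is determined by the inputs $u_j$ on $[0,t']$ of the agents $j$ involved in sensor $k$. For these agents and every sensor $l$,
$$\delta_{il}\le d_{ij}+\delta_{jl}\le\delta_{ik}+\delta_{jl}.$$
Thus everything visible from $(j,t')$ is visible from $(i,t)$. Since $t'\le t-h$, induction on $\lceil t/h\rceil$ shows that the visible parts of $z$ and $m$ determine each other, whichever of the two the law is written in. $\square$

### 3.1. Optimal anti-disturbance capability with arbitrary sensors

**Theorem 1.** There is an absolute constant $c_0$ such that, for the MAS (1) with any connected graph, any latencies and any sensors (2),
$$\frac{\Gamma}{24}\le\gamma^*\le c_0\Gamma .$$
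If $\Gamma<\infty$, then for every $\varepsilon>0$ some linear time-invariant protocol has gain at most $c_0\Gamma+\varepsilon$. When $w=0$, this protocol reaches consensus in finite time from every initial state.

**Proof.** (I) *Lower bound.* Fix $H>0$ and a protocol of finite gain $\gamma$. Apply Lemma 1 with
$$Y=[\,H^2I\ \ 0\ \ 0\,],\qquad O=\begin{bmatrix}H^2C_p&\Sigma_p&0\\ H^2C_v&0&H\Sigma_v\end{bmatrix},\qquad J_i=\{k:\delta_{ik}\le H\}.$$
The matrix $\Phi(Y-KO)$ equals $M(H,K)$ up to the signs of two blocks, so $e=e(H)$. Split the Gaussian vector accordingly as $f=(f_0,f_1,f_2)$.

Let $\varphi(t)=\sin^2(\pi t/H)$ on $[0,H]$ and $\varphi=0$ afterwards. Then
$$\int\varphi^2=\frac{3H}8,\qquad\int\dot\varphi^2=\frac{\pi^2}{2H},\qquad\int\ddot\varphi^2=\frac{2\pi^4}{H^3}.$$
Choose the random disturbance
$$\omega=H^2\ddot\varphi f_0,\qquad\eta_p=\varphi f_1,\qquad\eta_v=H\dot\varphi f_2 .$$
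It satisfies $\mathbb E\|w\|_2^2\le2\pi^4H$ and gives $\xi=\varphi Yf$. Each $m_k$ equals $(Of)_k$ times the known function $\varphi$ or $\dot\varphi$.

By Lemma 4, for $t\le H$ both $p_i(t)$ and $\dot p_i(t)$ are Borel functions of $(Of)_k$, $k\in J_i$. Since $x=\varphi Yf+p$ and $v=\dot\varphi Yf+\dot p$, Lemma 1 gives
$$\mathbb E|y(t)|^2\ge\big(\varphi(t)^2+\dot\varphi(t)^2\big)e(H)^2 .$$
Integrating over $[0,H]$ and using $\mathbb E\|y\|_2^2\le\gamma^2\mathbb E\|w\|_2^2$, we obtain
$$\gamma^2\ge\Big(\frac3{16\pi^4}+\frac1{4\pi^2H^2}\Big)e(H)^2\ge\frac{(1+1/H)^2e(H)^2}{16\pi^4/3+4\pi^2}.$$
The last step is the Cauchy–Schwarz inequality. The denominator is less than $24^2$, which proves the lower bound.

(II) *An estimator for the longest horizon.* Assume $\Gamma<\infty$. The minimizers in (3) satisfy
$$\|\Phi(I-KC)\|\le\Gamma/H^2,\qquad\|\Phi K_p\Sigma_p\|\le\Gamma,\qquad\|\Phi K_v\Sigma_v\|\le\Gamma/H .$$
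As $K$ ranges over all matrices, these triples of matrices form a closed affine subspace. Take a limit point as $H\to\infty$. Its first and third components vanish, and so $\Phi K_v=0$ because $\Sigma_v$ is invertible. We obtain a matrix $K^\infty$, acting on the position readings, with
$$\Phi(I-K^\infty C_p)=0,\qquad\|\Phi K^\infty\Sigma_p\|\le\Gamma. \tag{4}$$
Like every matrix, it is $D$-local.

(III) *The protocol.* Fix once and for all a smooth probability density supported in $[2,3]$, with Laplace transform $\zeta(s)$. Put
$$\theta(s)=1-(1-\zeta(s))^3=3\zeta(s)-3\zeta(s)^2+\zeta(s)^3 .$$
This is the transform of a smooth kernel supported in $[2,9]$, and
$$|1-\theta(\mathbf j\upsilon)|\lesssim\min\{1,|\upsilon|^3\},\qquad|\theta(\mathbf j\upsilon)|\lesssim\min\{1,\upsilon^{-2}\}. \tag{5}$$

Choose $H_0>0$, let $H_\ell=2^\ell H_0$, and take $N\ge1$ with $H_N\ge\max\{1,D\}$. Put $\theta_\ell(s)=\theta(H_\ell s)$ and $\psi_\ell=\theta_\ell-\theta_{\ell+1}$. Let $K^\ell$ attain $e(H_\ell)$. Define
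$$u=-\sum_{\ell=0}^{N-1}\psi_\ell(s)\big(s^2K_p^\ell m_p+sK_v^\ell m_v\big)-s^2\theta_N(s)K^\infty m_p, \tag{6}$$
where signals are zero for $t<0$.

All kernels in (6) are smooth and compactly supported. Those with index $\ell$, including $\ell=N$, vanish before time $2H_\ell\ge H_\ell+H_0$, and they multiply $H_\ell$-local matrices. By Lemma 4, (6) is a protocol with reaction time $H_0$.

(IV) *Its gain.* We have $1=(1-\theta_0)+\sum_{\ell<N}\psi_\ell+\theta_N$. From zero initial state, (4) and (6) therefore give
$$\Phi x=\frac{1-\theta_0}{s^2}\Phi\omega+\sum_{\ell<N}\psi_\ell\,M(H_\ell,K^\ell)\begin{bmatrix}\omega/(H_\ell s)^2\\-\eta_p\\-\eta_v/(H_\ell s)\end{bmatrix}-\theta_N\Phi K^\infty\Sigma_p\eta_p. \tag{7}$$
The singularities at $s=0$ are removable by (5). These transfer functions and their products with $s$ are bounded in the right half-plane. Since $y=(\Phi x,s\Phi x)$, it suffices to bound the transfer matrix of (7) at $s=\mathbf j\upsilon$, multiplied by $1+|\upsilon|$.

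Put $t_\ell=H_\ell|\upsilon|$. Then
$$|\psi_\ell(\mathbf j\upsilon)|\lesssim\min\{t_\ell^3,t_\ell^{-2}\},\qquad1+|\upsilon|\le(1+1/H_\ell)\max\{1,t_\ell\}.$$
The $\ell$-th summand thus contributes at most an absolute constant times
$$\Gamma\min\{t_\ell^3,t_\ell^{-2}\}\max\{1,t_\ell^{-2}\}\max\{1,t_\ell\}=\Gamma\min\{t_\ell,t_\ell^{-1}\}.$$
Because $t_{\ell+1}=2t_\ell$, these quantities sum to at most $4\Gamma$, whatever the number of horizons.

By (5), the first term of (7) contributes $\lesssim H_0+H_0^2$. By (4), (5) and $H_N\ge1$, the last term contributes $\lesssim\Gamma$. Taking $H_0$ small gives the stated gain.

(V) *Consensus.* If $w=0$, then $\xi(t)=x(0)+tv(0)$ is affine for $t\ge0$. The filters $\psi_\ell=O(s^3)$ and $\psi_\ell/s=O(s^2)$ annihilate affine functions, while $\theta_N=1+O(s^3)$ reproduces them. All their kernels are supported in $[0,9H_N]$. For $t>9H_N$ we therefore have $p=-K^\infty C_p\xi$. By (4), $\Phi x=0$ and $\Phi v=0$ from then on. $\square$

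**Remark 1.** Since $s^2m_p=s^2z_p-C_pu$ and $sm_v=sz_v-C_vu$, protocol (6) needs only finite-memory filters of readings and past inputs. Fast disturbances are handled with nearby sensors and slow ones with distant sensors. Multiplying all latencies by $c\ge1$ multiplies $\Gamma$ by at most $c^2$. Hence delay conventions that differ by a bounded factor give the same order.

### 3.2. Optimal anti-disturbance capability with absolute or relative velocity information

We now take the sensors underlying [2–4]:
$$z_p=Bx+\sigma_p\eta_p,\qquad z_a=v+\sigma_a\eta_a,\qquad z_r=Bv+\sigma_r\eta_r. \tag{8}$$
Here $\sigma_p\in[0,\infty)$ and $\sigma_a,\sigma_r\in(0,\infty]$. An infinite noise level means that the family is absent.

**Definition 2.** For $H\ge0$, consider the $H$-local matrices $K$ with one column per edge, and let
$$\nu(H)=\min\big\{\|\Phi K\|:\ \|\Phi(I-KB)\|\le\tfrac12\big\}.$$
The *algebraic connectivity at horizon $H$* is $\mu(H)=1/(4\nu(H)^2)$. If no such $K$ exists, then $\mu(H)=0$.

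The function $\mu$ depends only on the graph and its latencies.

**Theorem 2.** For the MAS (1) with sensors (8), on any connected graph and with any latencies,
$$\gamma^*\asymp\sup_{H>0}\Big(1+\frac1H\Big)F(H),\qquad F(H)=\min\Big\{H^2,\ \sigma_aH,\ \frac{\sigma_rH}{\sqrt{\mu(H)}},\ \frac{\sigma_p}{\sqrt{\mu(H)}}\Big\}. \tag{9}$$
The last two entries of the minimum are omitted when $\mu(H)=0$.

**Proof.** Let $\Gamma'$ be the supremum in (9). By Theorem 1, it suffices to show that $\Gamma'/4\le\Gamma\le128\,\Gamma'$. Put
$$a(H)=\min\{H^2,\sigma_aH\},\qquad b(H)=\min\{\sigma_p,\sigma_rH\}.$$

(I) *Lower bound.* Let $[K_p\ K_a\ K_r]$ attain $e=e(H)$, where the block of an absent family is zero. Put $K=K_p+K_r$. Each block of $M$ has norm at most $e$, so
$$\|\Phi(I-KB)\|\le\frac e{H^2}+\frac e{\sigma_aH}\le\frac{2e}{a(H)},\qquad b(H)\|\Phi K\|\le2e .$$
If $e\le a(H)/4$, then $K$ is feasible in Definition 2, and
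$$b(H)/\sqrt{\mu(H)}=2b(H)\nu(H)\le4e .$$
Otherwise $e>a(H)/4$. In both cases $e(H)\ge F(H)/4$.

(II) *Upper bound.* Using no sensors, or using only $K_a=I$, shows that $e(H)\le a(H)$. We claim that
$$e(8H)\le\tfrac12e(H)+64F(H). \tag{10}$$
If $F(H)=a(H)$, this follows from $e(8H)\le a(8H)\le64a(H)$.

Otherwise $\mu(H)>0$ and $F(H)=b(H)/\sqrt{\mu(H)}$. Let $K$ attain $\nu(H)$ and put $A=I-KB$. Then $A_{ij}=0$ for $d_{ij}>H$. Also $A\mathbf 1=\mathbf 1$, so $\Phi A=\Phi A\Phi$ and $\|\Phi A^l\|\le2^{-l}$.

Let $K'$ attain $e(H)$. Form $K''$ by adding $(I+A+\dots+A^6)K$ to one block of $A^7K'$. Use the position block if $\sigma_p\le8\sigma_rH$, and the relative velocity block otherwise. Then $K''$ is $8H$-local, and
$$I-K''C=I-A^7K'C-(I-A^7)=A^7(I-K'C).$$
Thus $M(8H,K'')$ equals $\Phi A^7M(8H,K')$ plus a single block of norm at most
$$b(8H)\sum_{l=0}^6\|\Phi A^lK\|\le8b(H)\cdot2\nu(H)=8F(H).$$
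Moreover,
$$\|\Phi A^7M(8H,K')\|\le2^{-7}\cdot64\,e(H)=\tfrac12e(H).$$
This proves (10).

Finally, put $E(H)=(1+1/H)e(H)$. By (10), $E(8H)\le\frac12E(H)+64\Gamma'$. Iteration gives $E(H)\le2^{-l}E(8^{-l}H)+128\Gamma'$ for every $l$. Since $E(H)\le H+H^2$, the first term tends to zero. $\square$

To evaluate (9) we need estimates of $\mu$. For a vertex set $S$, let $S_r$ consist of the vertices whose whole $r$-hop neighborhood lies in $S$. The *expansion radius* $\rho\ge1$ is the least integer $r$ such that $|S_r|\le|S|/2$ for all $S$ with $|S|\le n/2$.

**Lemma 5.** The function $\mu$ is nondecreasing and at most $\lambda_2$, and $\mu(H)=\lambda_2$ for $H\ge D$. For uniform latency $\tau$, the following also hold:

1. $\mu(H)\ge\lambda_2/9$ for $H\ge\tau\lceil\sqrt\kappa\,\rceil$;
2. $\mu(H)=0$ for $H<\tau\rho/2$;
3. $\mu(H)>0$ for $H\ge c_1\tau\rho\sqrt{\log n}$, where $c_1$ is an absolute constant.

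**Proof.** The feasible set grows with $H$, which gives monotonicity. Let $q$ be a unit eigenvector for $\lambda_2$. Every feasible $K$ satisfies $\frac12\le|\Phi KBq|\le\|\Phi K\|\sqrt{\lambda_2}$, so $\mu\le\lambda_2$. For $H\ge D$, equality is attained by $K=\frac12L^+B^\top$, where $L^+$ is the pseudoinverse.

1) Take $Q$ from Lemma 2 for $[\lambda_2,\lambda_n]$. Put $R(\lambda)=(1-Q(\lambda))/\lambda$ and $K=R(L)B^\top$. This matrix is $\tau\lceil\sqrt\kappa\,\rceil$-local and satisfies $I-KB=Q(L)$. Its norm is
$$\max_{i\ge2}\frac{|1-Q(\lambda_i)|}{\sqrt{\lambda_i}}\le\frac3{2\sqrt{\lambda_2}} .$$

2) Suppose that $K$ is feasible, and put $A=I-KB$ and $r=\lfloor H/\tau\rfloor$. Let $|S|\le n/2$, and let $f$ be the indicator vector of $S_r$. Then $Af$ equals $1$ on $S_{2r}$ and $0$ outside $S$. Hence
$$\frac{|S_{2r}|}2\le\frac{|S_{2r}|(n-|S|)}{|S_{2r}|+n-|S|}\le|\Phi Af|^2\le\frac{|S|}4 .$$
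Therefore $\rho\le2r\le2H/\tau$.

3) Let $|U|\le n/2$, and let $S$ be the $\rho$-hop neighborhood of $U$. If $|S|\le n/2$, then $U\subseteq S_\rho$ gives $|S|\ge2|U|$. Otherwise, apply the definition of $\rho$ to the complement of $S$. It shows that the $2\rho$-hop neighborhood of $U$ has at least $3n/4\ge\frac32|U|$ vertices.

Lemma 3 therefore applies to the graph joining vertices at most $2\rho$ hops apart. By Lemma 2, some $A=Q(I-W)$ with $\deg Q\lesssim\sqrt{\log n}$ satisfies $A\mathbf 1=\mathbf 1$ and $\|\Phi A\|\le\frac12$. Row $i$ of $I-A$ sums to zero and is supported in the ball of radius $2\rho\deg Q$ about $i$. This ball is connected, so the row is a combination of the rows of $B$ belonging to edges inside it. These combinations form a feasible $K$. $\square$

### 3.3. Protocol selection for the best anti-disturbance capability

Give both kinds of velocity sensor the same noise level $\sigma\in(0,\infty)$. Let $\gamma_a$ be the optimal gain with $(\sigma_a,\sigma_r)=(\sigma,\infty)$, and $\gamma_r$ the optimal gain with $(\sigma_a,\sigma_r)=(\infty,\sigma)$. The position noise $\sigma_p$ is the same in both cases.

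**Theorem 3.** On every connected graph, the following hold.

1. If $\mu(\sigma_p/\sigma)\le1$, and in particular if $\lambda_2\le1$, then $\gamma_a\lesssim\gamma_r$.
2. If $\mu(\sigma)\ge1$, then $\gamma_r\lesssim\gamma_a$.
3. If all latencies are zero, then $\gamma_a\le\gamma_r$ for $\lambda_2\le1$, and $\gamma_r\le\gamma_a$ for $\lambda_2\ge1$.
4. If $\sigma_p=0$ and $T_*=\inf\{H:\mu(H)>0\}$, then
$$\gamma_a\asymp(1+T_*)\min\{\sigma,T_*\},\qquad\gamma_r\asymp(1+T_*)T_* .$$
For uniform latency, $\tau\rho/2\le T_*\le c_1\tau\rho\sqrt{\log n}$.

**Proof.** Let $F_a$ and $F_r$ be the functions in (9) for the two configurations.

1) For $H\le\sigma_p/\sigma$ we have $\mu(H)\le1$, so $F_a(H)\le F_r(H)$. For larger $H$, the velocity entry of $F_r$ is at least its position entry, so the same inequality holds. Apply Theorem 2.

2) For $H\ge\sigma$ we have $\mu(H)\ge1$, so $F_r(H)\le F_a(H)$. For smaller $H$, the velocity entry of $F_a$ is at least $H^2$, so the same inequality holds.

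3) Consider one double integrator whose position and velocity are read with noise levels $\alpha$ and $\beta$. Let $g(\alpha,\beta)$ be its optimal gain from disturbance and noise to position and velocity, over strictly causal laws. A gain bound achieved by a law remains valid when the noise levels decrease, as one sees by rescaling the noise. In particular, $g$ is nondecreasing in both arguments. It therefore suffices to prove
$$\gamma_a=g\big(\sigma_p/\sqrt{\lambda_2},\ \sigma\big),\qquad\gamma_r=g\big(\sigma_p/\sqrt{\lambda_2},\ \sigma/\sqrt{\lambda_2}\big). \tag{11}$$

Let $q_2,\dots,q_n$ be orthonormal eigenvectors of $L$ for $\lambda_2,\dots,\lambda_n$. The vectors $Bq_i/\sqrt{\lambda_i}$ are also orthonormal. Multiply the edge readings by $(Bq_i)^\top/\lambda_i$ and the absolute readings by $q_i^\top$. This gives a scalar problem for $q_i^\top x$, with position noise $\sigma_p/\sqrt{\lambda_i}$ and velocity noise $\sigma$ or $\sigma/\sqrt{\lambda_i}$. Run a nearly optimal law for $i=2$ on every mode and sum the squared bounds. This proves "$\le$" in (11).

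Conversely, confine $\omega$ and $\eta_a$ to the direction $q_2$, and the edge noises to the direction $Bq_2/\sqrt{\lambda_2}$. The signals $m$ are then fixed vectors times the corresponding signals of the scalar problem. By Lemma 4, applied to the network and to the scalar plant, every protocol induces a scalar law $q_2^\top u$. Since $|y|\ge|(q_2^\top x,q_2^\top v)|$, the gain of this law is no larger. This proves "$\ge$".

4) If $\sigma_p=0$, then $F(H)=0$ wherever $\mu(H)>0$, and $F(H)=\min\{H^2,\sigma_aH\}$ elsewhere. Apply Theorem 2 and Lemma 5. $\square$

**Remark 2.** Part 3 shows that, without latency, the threshold found in [4] for two particular laws also governs the optimal laws. With latency, connectivity helps only if it can be used soon enough. When $\sigma_p\le\sigma^2$, parts 1 and 2 cover every graph, and the test becomes whether $\mu(\sigma)$ exceeds one. In the remaining cases both optimal gains can be read from (9).

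## 4. Examples

For many graphs, $\mu$ rises from zero to the order of $\lambda_2$ over a single time scale. Formula (9) then has a closed form.

**Corollary 1.** Let the latency be uniform, and suppose that $\min\{\sqrt\kappa,\operatorname{diam}\mathcal G\}\le c\rho$. Put $T=\tau\rho$ and $P=\sigma_p/\sqrt{\lambda_2}$. For the sensors (8), up to factors depending only on $c$, the optimal gain equals
$$P+\min\Big\{\sigma_a,\frac{\sigma_r}{\sqrt{\lambda_2}},\sqrt P\Big\}+(1+T)\min\{\sigma_a,T\}. \tag{12}$$

**Proof.** Let $F_0$ be $F$ with $\mu$ replaced by $\lambda_2$. Then $\sup F_0(H)$ and $\sup F_0(H)/H$ are the first two terms of (12). With $a(H)=\min\{H^2,\sigma_aH\}$, we also have $(1+1/H)a(H)=(1+H)\min\{\sigma_a,H\}$.

By Lemma 5, $F_0\le F\le a$ everywhere. Moreover, $F=a$ for $H<T/2$, and $F\le3F_0$ for $H\ge(c+1)T$. Substituting these bounds into (9) gives (12). $\square$

Take unit edge weights and $\tau=\sigma=\sigma_p=1$. Under the hypothesis of Corollary 1, with an absolute $c$,
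$$\gamma_a\asymp\lambda_2^{-1/2}+\rho,\qquad\gamma_r\asymp\lambda_2^{-1/2}+\rho^2 .$$
Table 1 lists the resulting orders. As in [4], $C_{k,n}$ is the ring on which every vertex is joined to its $2k$ nearest neighbors.

**Table 1.** Orders of the optimal gains for unit weights, noise and latency.

| Graph | $\lambda_2$ | $\rho$ | $\gamma_a$ | $\gamma_r$ |
|---|---|---|---|---|
| Complete graph | $n$ | $1$ | $1$ | $1$ |
| Star | $1$ | $1$ | $1$ | $1$ |
| Path | $n^{-2}$ | $n$ | $n$ | $n^2$ |
| Ring lattice $C_{k,n}$ | $k^3/n^2$ | $n/k$ | $n/k$ | $(n/k)^2$ |
| Square grid | $1/n$ | $\sqrt n$ | $\sqrt n$ | $n$ |
| Hypercube | $1$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ | $\log n$ |
| Complete binary tree | $1/n$ | $\log n$ | $\sqrt n$ | $\sqrt n$ |

The eigenvalues are standard. The lower bounds on $\rho$ come from the following sets $S$.

- For the path, the ring lattice and the grid, take one half of the graph.
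- For the binary tree, take one subtree of the root. More than half of its vertices are leaves.
- For the hypercube, take the words of weight less than half the dimension. Each weight class has $\lesssim n/\sqrt{\log n}$ words.

Lemma 5 gives $\rho\lesssim\min\{\sqrt\kappa,\operatorname{diam}\mathcal G\}$. The lower bounds match $\sqrt\kappa$ for the hypercube and the diameter in the other cases. This confirms both the entries for $\rho$ and the hypothesis of Corollary 1.

The table has three consequences.

First, the classical protocols can be far from optimal. On a path with fixed tunable gains, the formulas of [4] give orders $n^2$ and $n^3$, even without noise or latency. Protocol (6) achieves $n$ and $n^2$ in the presence of both, and no protocol improves these orders.

Second, $\lambda_2$ alone does not determine the advantage of absolute information once links have latency. On $C_{k,n}$ with $k=\lfloor n^{3/4}\rfloor$ we have $\lambda_2\to\infty$, yet $\gamma_r/\gamma_a\asymp n^{1/4}$. On binary trees we have $\lambda_2\to0$, yet the two optimal gains have the same order.

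Third, the link with density suggested in [4] takes a precise form on ring lattices. Their density is $2k/(n-1)$, and $\gamma_r/\gamma_a$ has the order of its reciprocal. No such law holds for all graphs. The star and the path have the same density, but their ratios have orders $1$ and $n$.

## 5. Conclusion

We determined, up to absolute constants, the smallest $\mathcal L_2$ gain that any strictly causal protocol can achieve for second-order consensus with noisy linear sensors and link latency. A bank of linear filters, each using a static estimator suited to its time scale, attains this order. For absolute and relative velocity sensing, the optimum is governed by the algebraic connectivity available within a given time. The threshold $\lambda_2=1$ is exact without latency and can fail by an unbounded factor with it.

The results assume a known network and unlimited bandwidth, and they do not penalize control effort. We have not optimized the constants. It remains open whether the factor $\sqrt{\log n}$ in Lemma 5 is necessary, and how the optimum changes when bandwidth is limited.
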